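\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}

\begin{document}

\title{A simpler proof for fast likelihood-based change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A change in a binary stream can be detected by splitting the stream in two and asking how much better two Bernoulli variables explain it than one. Tatti showed that the best log-likelihood ratio over all splits of $n$ entries can be approximated within a factor of $1-\epsilon$ in $\bigO{\epsilon^{-1}\log^2 n}$ time, with amortized constant-time updates. His proof searches over model parameters. We give a short proof that compares splits directly. By Taylor's formula, if two splits have nearly the same numbers of 1s and 0s on each side, then the one with the more extreme prefix average is almost as good as the other. These four numbers are monotone, so they can change noticeably only $\bigO{\epsilon^{-1}\log n}$ times. If $\epsilon$ is known in advance, the same two facts reduce both time and space to $\bigO{\epsilon^{-1}\log n}$.
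\end{abstract}

\section{Introduction}

A system that monitors a data stream, such as the errors made by a classifier, should notice when the behaviour of the stream changes. The check is repeated whenever an entry arrives, so it has to be cheap.

For a binary stream, a natural check is a likelihood ratio test. We fit one Bernoulli variable to all $n$ entries, and compare it with the best model that uses one variable before a split and another after it. Trying every split takes linear time. Tatti~\cite{tatti19} proved that a $(1-\epsilon)$ approximation can be found in $\bigO{\epsilon^{-1}\log^2 n}$ time. Our contribution is a simpler proof of this theorem, based on a simpler algorithm.

The original proof first restricts the splits to so-called borders, and then turns to the two Bernoulli parameters. It solves an auxiliary problem in which the parameters are fixed, and bounds the loss caused by perturbing them. It then builds a list of candidates for each parameter, bounds their lengths using the gaps between fractions, and shows how to pair the two lists.

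We keep the borders and replace everything after them with two observations. A split is described by four counts: the 1s and the 0s on either side. First, among splits whose counts agree up to a factor of $1-\epsilon/3$, it is enough to test the one with the most extreme prefix average. Second, the counts can change by this factor only $\bigO{\epsilon^{-1}\log n}$ times. The algorithm is then a single loop: test a border, and jump to the next border where some count has changed enough.

Section~\ref{sec:prel} states the theorem. Section~\ref{sec:tight} proves the two observations, and Section~\ref{sec:border} completes the proof. Section~\ref{sec:space}, which the proof does not need, shows that for a fixed $\epsilon$ we can also drop the borders and work in logarithmic space. This answers a question raised in~\cite{tatti19}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} has closing remarks.

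\section{Preliminaries and problem definition}\label{sec:prel}

Let $s_1,\ldots,s_n$ be the entries seen so far, of which $a$ are 1s and $b$ are 0s. An index $i$ stands for the split \emph{after} $s_i$, which is index $i+1$ in~\cite{tatti19}. It has four \emph{counts},
\[
c_1(i)=\sum_{j=1}^{i}s_j,\quad c_2(i)=i-c_1(i),\quad c_3(i)=a-c_1(i),\quad c_4(i)=b-c_2(i).
\]
The first two are non-decreasing in $i$, and the last two are non-increasing. For $i\ge1$ we call $p_i=c_1(i)/i$ the \emph{prefix average}, and we write $p=p_n=a/n$.

The best log-likelihood of a Bernoulli variable on $x\ge0$ ones and $y\ge0$ zeros is
\[
\ell(x,y)=\sup_{0<r<1}\bigl(x\log r+y\log(1-r)\bigr)=x\log\frac{x}{x+y}+y\log\frac{y}{x+y}.
\]
Logarithms are natural, and a term with a zero coefficient is 0. The \emph{score} of an index is the log-likelihood ratio
\[
q(i)=\ell(c_1(i),c_2(i))+\ell(c_3(i),c_4(i))-\ell(a,b).
\]
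We have $q(i)\ge0$, since both segments may use the same $r$, and $q(0)=q(n)=0$.

\begin{problem}[\textsc{Change}]
Maximize $q(i)$ over $1\le i\le n$.
\end{problem}

\begin{problem}[\textsc{ChangeInc}]
Maximize $q(i)$ over $1\le i\le n$ subject to $p_i\le p$.
\end{problem}

The constraint says that the first segment has no larger average than the second. Exchanging 0s and 1s preserves the scores and reverses the constraint. Hence any approximation for \textsc{ChangeInc} gives one for \textsc{Change}: run it on the stream and on its complement, and keep the better answer. So we only need to consider \textsc{ChangeInc}.

As in~\cite{tatti19}, arithmetic operations and logarithms take constant time, and space is measured in stored numbers. We maintain $a$ and $b$, and store $c_1(i)$ with every stored index $i$. Its counts, prefix average and score are then available in constant time.

\begin{theorem}[Tatti~\cite{tatti19}]\label{thm:main}
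There is a deterministic data structure with amortized $\bigO{1}$ time per entry and $\bigO{n^{2/3}}$ space that answers the following query in $\bigO{\epsilon^{-1}\log^2 n}$ time. Given any $0<\epsilon<1$, it returns an index for \textsc{Change}, or for \textsc{ChangeInc}, whose score is at least $1-\epsilon$ times the optimum.
\end{theorem}

\section{Comparing nearby change points}\label{sec:tight}

We begin by saying when splits are near each other. Let $\gamma=1-\epsilon/3$.

\begin{definition}
An interval $I\subseteq\{1,\ldots,n\}$ is \emph{tight} if $c_k(i)\ge\gamma c_k(j)$ for all $i,j\in I$ and $k=1,\ldots,4$.
\end{definition}

A single index forms a tight interval, and subintervals of tight intervals are tight. As the counts are monotone, tightness can be checked in constant time from the two endpoints.

Our key observation is that, within a tight interval, prefix averages rank the splits almost correctly.

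\begin{proposition}\label{prop:compare}
If $i$ and $j$ lie in a tight interval and $|p_j-p|\ge|p_i-p|$, then $q(j)\ge(1-\epsilon)q(i)$.
\end{proposition}

\begin{proof}
We may assume that $0<p<1$ and $i<n$, since otherwise $q(i)=0$. Tightness, applied to the sums $c_1+c_2$ and $c_3+c_4$, gives
\begin{equation}\label{eq:length}
\gamma\le\frac{j}{i}\le\frac1\gamma
\qquad\text{and}\qquad
\gamma\le\frac{n-j}{n-i}\le\frac1\gamma .
\end{equation}
In particular, $j<n$. Write $c_k=c_k(i)$, and let
\[
(e_1,e_2,e_3,e_4)=\bigl(ip,\ i(1-p),\ (n-i)p,\ (n-i)(1-p)\bigr)
\]
be the counts expected if there is no change. Expanding the score gives $q(i)=\sum_k c_k\log(c_k/e_k)$. The four differences $c_k-e_k$ are $d,-d,-d,d$, where $d=i(p_i-p)$.

For $x,y>0$, Taylor's formula for $x\mapsto x\log(x/y)$ around $y$ reads
\[
x\log\frac xy=(x-y)+(x-y)^2\int_0^1\frac{1-u}{ux+(1-u)y}\,du .
\]
It also holds for $x=0$, where both sides vanish. When we sum it over the pairs $(c_k,e_k)$, the linear terms cancel and
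\begin{equation}\label{eq:taylor}
q(i)=(p_i-p)^2\; i^2\;\sum_{k=1}^4\int_0^1\frac{1-u}{uc_k+(1-u)e_k}\,du .
\end{equation}

Now replace $i$ with $j$ in Eq.~\ref{eq:taylor}. The first factor does not decrease. The second is multiplied by at least $\gamma^2$. By tightness and Eq.~\ref{eq:length}, each $c_k$ and each $e_k$ grows by a factor of at most $1/\gamma$, so the sum is multiplied by at least $\gamma$. Thus $q(j)\ge\gamma^3q(i)\ge(1-\epsilon)q(i)$.\qed
\end{proof}

The second observation is that tightness cannot fail often.

\begin{proposition}\label{prop:count}
Let $[l_1,r_1],\ldots,[l_h,r_h]$ be intervals that are not tight, with $r_v\le l_{v+1}$ for all $v<h$. Then $h\le M$, where $M=4+12\epsilon^{-1}\log n$.
\end{proposition}

\begin{proof}
Assign each interval to a count that violates tightness on it. Consider a non-decreasing count that receives $g\ge1$ intervals, and let $x_1\le\cdots\le x_g\le n$ be its values at their right endpoints. Its value at the left endpoint of the $v$th of them is less than $\gamma x_v$. Hence $x_1\ge1$, and $x_{v-1}<\gamma x_v$ for $v>1$. This gives $1\le\gamma^{g-1}n\le e^{-(g-1)\epsilon/3}n$, that is, $g\le1+3\epsilon^{-1}\log n$. For a non-increasing count, argue from right to left. Adding the four bounds proves the claim.\qed
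\end{proof}

\section{Searching among borders}\label{sec:border}

To use Proposition~\ref{prop:compare}, we want candidates that are sorted both by position and by prefix average. The borders of~\cite{tatti19} have this property. The facts that we need about them are known, and we include the short proofs.

\begin{definition}
Let $z_i=(i,c_1(i))$. The \emph{borders} $0=t_0<t_1<\cdots<t_m=n$ are the indices of the vertices of the lower convex hull of $z_0,\ldots,z_n$.
\end{definition}

The edges of this hull correspond to the blocks of~\cite{tatti19}, and their slopes to the block averages.

\begin{proposition}\label{prop:border}
We have $p_{t_1}\le\cdots\le p_{t_m}=p$, and one of $t_1,\ldots,t_m$ solves \textsc{ChangeInc}.
\end{proposition}

\begin{proof}
The lower hull is the graph of a convex function $f$ with $f(0)=0$. So $f(t)/t$ is non-decreasing, which is the first claim.

If $p_i\le p$, then $z_i$ is on or below the segment $z_0z_n$, so it lies in the convex polygon spanned by $z_{t_0},\ldots,z_{t_m}$. The counts are affine functions of the point $z_i$. They are non-negative at the vertices, and hence on the polygon. Also $\ell$ is convex, being a supremum of linear functions. The score therefore extends to a convex function on the polygon, and its maximum is at a vertex. We can omit $t_0$ because $q(t_0)=q(t_m)$.\qed
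\end{proof}

We keep the hull in an array, using the usual stack rule. When an entry arrives, we append its point. Then we delete the second last point for as long as it lies on or above the segment joining its neighbours. A point is deleted at most once, so an update takes amortized $\bigO{1}$ time.

The edges of the hull are distinct integer vectors $(x,y)$ with $0\le y\le x$, and their widths $x$ sum to $n$. Only $\bigO{n^{2/3}}$ such vectors have $x\le n^{1/3}$, and at most $n^{2/3}$ edges can be wider. So the array takes $\bigO{n^{2/3}}$ space.

Queries are answered by Algorithm~\ref{alg:jump}.

\begin{algorithm}[ht]
\caption{$\textsc{Jump}(\epsilon)$, approximates \textsc{ChangeInc} given the borders.}
\label{alg:jump}
$j\leftarrow t_1$; test $j$\;
\While{$[j,n]$ is not tight}{
  $j\leftarrow$ the first border $t>j$ such that $[j,t]$ is not tight; test $j$\;
}
\Return the tested index with the highest score\;
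\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
It remains to analyze \textsc{Jump}. Its jumps span consecutive intervals that are not tight, so by Proposition~\ref{prop:count} there are at most $M$ of them. Subintervals of tight intervals are tight, so each jump is found by binary search in $\bigO{\log n}$ time. The total is $\bigO{\epsilon^{-1}\log^2 n}$.

By Proposition~\ref{prop:border}, all tested indices are feasible and some border $i\ge t_1$ is optimal. Let $j$ be the last tested border with $j\le i$. The interval $[j,i]$ is tight, since otherwise the next jump would land at or before $i$. Moreover, $p_j\le p_i\le p$. Proposition~\ref{prop:compare} gives $q(j)\ge(1-\epsilon)q(i)$.\qed
\end{proof}

\section{Reducing time and space}\label{sec:space}

Propositions~\ref{prop:compare} and~\ref{prop:count} hold for all indices, not just for borders. This gives better bounds when we commit to one value of $\epsilon$.

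\begin{theorem}\label{thm:space}
If $0<\epsilon<1$ is given before the stream starts, then the queries of Theorem~\ref{thm:main} can be answered deterministically in $\bigO{\epsilon^{-1}\log n}$ time, using $\bigO{\epsilon^{-1}\log n}$ space and amortized $\bigO{1}$ time per entry.
\end{theorem}

\begin{proof}
We partition $\{1,\ldots,n\}$ into tight intervals, called buckets. A bucket stores its endpoints and a representative, which is an index in it with the smallest prefix average. Two adjacent buckets can be merged in constant time.

A new entry does not affect the old prefix averages. It adds 1 to $c_3$ at every old index, or to $c_4$ at every old index, and leaves the other counts alone. Since $x\ge\gamma y$ implies $x+1\ge\gamma(y+1)$, the buckets stay tight. The new index gets a bucket of its own.

Occasionally we \emph{sweep} the buckets from left to right. The current bucket absorbs the next one if their union is tight, and otherwise the next one becomes current. Afterwards no two adjacent buckets have a tight union, because extending an interval cannot make it tight. Let $w$ be the number of buckets left by the latest sweep, initially 0. Grouping them in disjoint adjacent pairs and applying Proposition~\ref{prop:count} shows that $w\le2M+1$.

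We sweep again when there are $2w+1$ buckets. This costs $\bigO{w+1}$ time and follows $w+1$ arrivals, so the amortized cost is constant. As $M$ grows with $n$, there are never more than $4M+3$ buckets.

To answer a query, we return the best representative $j$ with $p_j\le p$. If $i$ solves \textsc{ChangeInc}, then the representative $j$ of its bucket has $p_j\le p_i\le p$, and $q(j)\ge(1-\epsilon)q(i)$ by Proposition~\ref{prop:compare}.\qed
\end{proof}

\section{Related work}\label{sec:related}

Theorem~\ref{thm:main}, the reduction to \textsc{ChangeInc}, and the use of borders are due to Tatti~\cite{tatti19}, who builds on~\cite{tatti13} and takes the update rule and the $\bigO{n^{2/3}}$ bound from Calders et al.~\cite{calders}. His algorithm also makes geometric jumps along the borders by binary search. There the jumps are measured by logarithms of parameter ratios, and they supply parameters for a second search. Measuring them by counts is what lets us omit that search.

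Maximizing a convex score over the vertices of a hull is a well-known idea. Fukuda et al.~\cite{fukuda} used it for entropy-based splits in decision trees. Romano et al.~\cite{romano} and Pishchagina et al.~\cite{pishchagina} used the hull of the cumulative sums to compute likelihood ratios exactly, with bounds on the expected number of vertices for random data. The latter also prune their candidates only when the list has doubled, as we do in Section~\ref{sec:space}.

The integral behind Eq.~\ref{eq:taylor} is a standard link between relative entropy and the $\chi^2$-divergence; see, for example,~\cite{nishiyama}. Agarwal et al.~\cite{agarwal} used second derivatives of the Bernoulli scan statistic to approximate it by linear functions, within an additive error.

Proposition~\ref{prop:count} is the usual geometric growth argument. It and the merging of buckets follow the exponential histograms of Datar et al.~\cite{datar} and the smooth histograms of Braverman and Ostrovsky~\cite{braverman}. Bifet and Gavald\`a~\cite{bifet} applied exponential histograms to change detection, and Moen~\cite{moen} tests a dynamic geometric grid of splits in logarithmic time and space. The guarantees of these two detectors are statistical, whereas ours compare the score with the optimum on every input. We are not aware of an earlier statement of Proposition~\ref{prop:compare} or Theorem~\ref{thm:space}.

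\section{Conclusions}\label{sec:concl}

We proved Tatti's theorem, with the same data structure and the same bounds, by comparing splits whose counts are close. No search over model parameters is needed. When $\epsilon$ is fixed in advance, the same comparison saves a logarithmic factor in time and brings the space down to $\bigO{\epsilon^{-1}\log n}$. These are worst-case results, and we have not compared the algorithms experimentally.

The comparison relies on the second derivative of $x\log x$ changing little when $x$ changes by a small factor. It would be interesting to see which other likelihoods can be handled in this way.

\end{document}
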